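\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Energy Bounds\\ for Riccati-Based Consensus Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main result of Zhang and Hu (2016) on the energy cost of consensus. The agents are identical stabilizable linear systems with no eigenvalue on the imaginary axis. The graph is undirected and may have negative weights, provided that its Laplacian is positive semi-definite with a simple zero eigenvalue. For controllers built from an Algebraic Riccati Equation (ARE) with state weight $Q\succeq0$, the result confines the energy to an explicit interval, whose lower end is reached by $Q=0$ and the equally weighted complete graph. We derive all of this from one completed square. The upper bound is proved first, without knowing that the closed loop is stable, and consensus follows from it. No Lyapunov equation, Riccati comparison theorem or semi-definite program is needed. In addition, for unstable agents on a fixed graph, we find a constant gain that minimizes the worst-case ratio between the energy spent and the least possible energy.
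\end{abstract}

\section{Introduction}

A group of agents reaches consensus when the differences between their states tend to zero. If the agents are unstable, this costs control energy. It is natural to ask how much is needed when each agent measures only its state relative to its neighbours, and which graph makes the cost smallest.

\citet{fax2004} split such a network into one system for each Laplacian eigenvalue. \citet{tuna2008} and \citet{zhang2011} stabilize these systems simultaneously with a gain taken from an ARE with $Q\succ0$. \citet{thunberg2016} minimize the energy with no constraint on the topology, using the projection theorem on a finite horizon and then a Riccati limit, and find that the optimal controller uses the complete graph. \citet{zeng2016} also obtain all-to-all coupling, for a cost with a positive definite weight on the disagreement. For a given graph, \citet{jiao2020} bound a quadratic cost by strict Riccati inequalities, while \citet{chen2020} modify the energy criterion so that it has a distributed minimizer.

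The closest work is that of \citet{zhanghu2016}, who allow every $Q\succeq0$. Their main result is an interval bound on the energy (their Theorem~2), together with the resulting optimality of the complete graph (their Theorem~6). They first prove stability by an eigenvector analysis in three cases, since the solution of the ARE may be singular. They then get each end of the interval by subtracting two Lyapunov equations, and select $Q=0$ by the monotonicity theorem for the ARE. Finally, they identify the best graph through a semi-definite program, its dual and the Karush--Kuhn--Tucker conditions.

Our contribution is a simpler proof of these statements under the same hypotheses. Its one tool, completing the square along a trajectory, is classical \citep{willems1971}, as is the gain margin $(1/2,\infty)$ that it yields \citep{anderson1990}. The Lyapunov equations of Zhang and Hu are matrix forms of the same identity. The savings come from the way it is used:
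\begin{enumerate}
\item On a finite horizon the identity needs no stability. It gives the upper bound at once, and finite energy then implies consensus. The eigenvector analysis disappears.
\item With $Q=0$ the identity gives the lower bound for every input that reaches consensus. The required comparison of Riccati solutions becomes a consequence instead of an ingredient.
\item The lower bound does not depend on the graph, and the complete graph attains it. Optimality and uniqueness therefore need no duality theory.
\end{enumerate}
Zhang and Hu also study the signs of optimal edge weights and a distributed solver. We neither use nor reprove those results.

Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the notation and the problem. The proof occupies Sections~\ref{sec:consensus}--\ref{sec:graph}. Section~\ref{sec:gain} contains the additional result on the best gain, on which nothing else depends, and Section~\ref{sec:conclusion} concludes.

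\section{Notations and Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\otimes$ for the Kronecker product and $\preceq$ for the positive semi-definite order. For $N\ge2$, let $\one\in\mathbb R^N$ be the vector of ones and let $\Pi=I_N-\frac1N\one\one^T$.

An undirected graph on $N$ nodes is given by real weights $w_{ij}=w_{ji}$, $i\ne j$, with $w_{ij}=0$ for a missing edge. Its Laplacian $L_w$ has off-diagonal entries $-w_{ij}$ and zero row sums. We call the graph \emph{admissible} if the eigenvalues of $L_w$ satisfy $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Individual weights may be negative. We choose orthonormal eigenvectors $\phi_1=\one/\sqrt N,\phi_2,\dots,\phi_N$, so that
\begin{equation}\label{eq:spectral}
L_w=\sum_{i=2}^N\lambda_i\phi_i\phi_i^T,\qquad \Pi=\sum_{i=2}^N\phi_i\phi_i^T .
\end{equation}

Throughout, $A\in\mathbb R^{n\times n}$ has no eigenvalue on the imaginary axis, $B\in\mathbb R^{n\times m}$, and $(A,B)$ is stabilizable. Then for each $Q\succeq0$ the ARE
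\begin{equation}\label{eq:are}
A^TP+PA-PBB^TP=-Q
\end{equation}
has exactly one symmetric solution $P$ for which $A-BB^TP$ is Hurwitz, and $P\succeq0$ \citep[Chapter~13]{zhou1996}. For $Q=0$ we call this solution $P_0$. This fact is needed to define the controllers, and it is the only result that we quote.

\section{Problem Formulation}\label{sec:problem}

Consider $N$ agents and their energy cost,
\[
\dot x_i=Ax_i+Bu_i,\quad i=1,\dots,N,\qquad J=\int_0^\infty\sum_{i=1}^N\|u_i\|^2\,dt .
\]
Inputs are locally square integrable. Let $X$ and $U$ stack the states and the inputs, and let $X_0=X(0)$. \emph{Consensus} means that $x_i(t)-x_j(t)\to0$ for all $i,j$, or equivalently that $(\Pi\otimes I_n)X(t)\to0$. On an admissible graph, a constant gain $K$ defines the control
\begin{equation}\label{eq:control}
u_i=K\sum_{j\ne i}w_{ij}(x_i-x_j),\qquad\text{that is,}\qquad U=(L_w\otimes K)X .
\end{equation}
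The family studied by \citet{zhanghu2016} is
\begin{equation}\label{eq:family}
K=-\frac1{\lambda_2}B^TP,\qquad Q\succeq0 .
\end{equation}

Following \citet{fax2004}, introduce the modes $\tilde x_i=(\phi_i^T\otimes I_n)X$ and $\tilde u_i=(\phi_i^T\otimes I_m)U$. The change of variables is orthogonal, so for any input
\begin{equation}\label{eq:modes}
\dot{\tilde x}_i=A\tilde x_i+B\tilde u_i,\qquad J=\sum_{i=1}^N\int_0^\infty\|\tilde u_i\|^2\,dt,
\end{equation}
and consensus means that $\tilde x_i\to0$ for all $i\ge2$. Under \eqref{eq:control} we have $\tilde u_i=\lambda_iK\tilde x_i$. For the gain \eqref{eq:family} this reads $\tilde u_1=0$ and
\[
\tilde u_i=-\sigma_iB^TP\tilde x_i,\qquad \sigma_i=\lambda_i/\lambda_2\ge1,\qquad i\ge2 .
\]
The energy of mode $i\ge2$ is then $\tilde x_i(0)^TH_i\tilde x_i(0)$, where
\[
H_i=\int_0^\infty e^{A_i^Tt}\,\sigma_i^2PBB^TP\,e^{A_it}\,dt,\qquad A_i=A-\sigma_iBB^TP .
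\]
The task is to show that consensus is reached, to bound $H_i$, and to minimize $J$ over $Q$ and the graph.

\section{Main Results}

Take any trajectory of $\dot x=Ax+Bu$ and put $v=u+B^TPx$. By \eqref{eq:are},
\[
\frac{d}{dt}\,x^TPx=\|B^TPx\|^2+2u^TB^TPx-x^TQx=\|v\|^2-\|u\|^2-x^TQx .
\]
Hence, for every $\tau\ge0$,
\begin{equation}\label{eq:square}
\int_0^\tau\bigl(\|u\|^2-\|v\|^2\bigr)\,dt=x(0)^TPx(0)-x(\tau)^TPx(\tau)-\int_0^\tau x^TQx\,dt .
\end{equation}
We use this identity twice, once for each end of the interval.

\subsection{Finite Energy Guarantees Consensus}\label{sec:consensus}

\begin{prop}\label{prop:upper}
Let $Q\succeq0$ and $\sigma>1/2$. Every trajectory of $\dot x=Ax+Bu$ with $u=-\sigma B^TPx$ tends to zero and satisfies
\begin{equation}\label{eq:upper}
\int_0^\infty\|u\|^2\,dt\le\frac{\sigma^2}{2\sigma-1}\,x(0)^TPx(0),
\end{equation}
with equality if $Q=0$.
\end{prop}

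\begin{proof}
Here $v=(1-1/\sigma)u$, so the left side of \eqref{eq:square} equals $\frac{2\sigma-1}{\sigma^2}\int_0^\tau\|u\|^2dt$. The right side is at most $x(0)^TPx(0)$, because $P,Q\succeq0$. This proves \eqref{eq:upper}.

In particular $v$ is square integrable. Thus $\dot x=(A-BB^TP)x+Bv$ is a stable system with a square integrable input, and so $x(t)\to0$. To spell out this standard step, variation of constants and the Cauchy--Schwarz inequality give constants $C,a>0$ with
\[
\|x(t)\|^2\le Ce^{-at}\|x(0)\|^2+C\int_0^te^{-a(t-s)}\|v(s)\|^2\,ds,
\]
and the integral tends to zero by dominated convergence. Finally, if $Q=0$, the right side of \eqref{eq:square} now tends to $x(0)^TPx(0)$, which gives equality.
\end{proof}

\subsection{Both Ends of the Energy Interval}\label{sec:interval}

Now apply \eqref{eq:square} with $(P_0,0)$ in place of $(P,Q)$ and let $\tau\to\infty$. Every trajectory with $x(t)\to0$, whatever its input, satisfies
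\begin{equation}\label{eq:lower}
\int_0^\infty\|u\|^2\,dt=x(0)^TP_0x(0)+\int_0^\infty\|u+B^TP_0x\|^2\,dt,
\end{equation}
where both sides may be infinite.

\begin{thm}[{\citealp[Proposition~1 and Theorem~2]{zhanghu2016}}]\label{thm:interval}
For every admissible graph and every $Q\succeq0$, the gain \eqref{eq:family} reaches consensus from every initial state, and
\[
P_0\preceq H_i\preceq\frac{\sigma_i^2}{2\sigma_i-1}\,P,\qquad i=2,\dots,N .
\]
The upper bound is an equality if $Q=0$.
\end{thm}

\begin{proof}
Apply Proposition~\ref{prop:upper} to mode $i$, with $\sigma=\sigma_i$ and an arbitrary initial value. It shows that $\tilde x_i\to0$, that $H_i$ is finite, and that the upper bound and its equality case hold. Since $\tilde x_i\to0$, \eqref{eq:lower} gives the lower bound.
\end{proof}

As $\sigma_2=1$, the case $i=2$ contains the inequality $P_0\preceq P$. So $Q=0$ minimizes the upper bound.

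\subsection{Optimizing the Graph}\label{sec:graph}

By \eqref{eq:spectral}, the lower bounds for the modes add up to
\[
J_{\min}(X_0):=\sum_{i=2}^N\tilde x_i(0)^TP_0\tilde x_i(0)=X_0^T(\Pi\otimes P_0)X_0,
\]
which does not depend on the graph.

\begin{thm}[{\citealp[Theorem~6]{zhanghu2016}; cf.\ \citealp{thunberg2016}}]\label{thm:complete}
\leavevmode
\begin{enumerate}
\item[(a)] An admissible graph attains the least possible ratio $\lambda_N/\lambda_2=1$ if and only if it is complete with equal positive weights. The optimal normalized weights $w_{ij}/\lambda_2=1/N$ are thus unique.
\item[(b)] Every input that reaches consensus from $X_0$ has $J\ge J_{\min}(X_0)$. The gain \eqref{eq:family} with $Q=0$, on a complete graph with equal positive weights, has $J=J_{\min}(X_0)$ for every $X_0$. In particular, it is optimal over all $Q\succeq0$ and all admissible graphs.
\item[(c)] Suppose that $A$ is not Hurwitz. If a control \eqref{eq:control} on an admissible graph reaches consensus with $J=J_{\min}(X_0)$ from every $X_0$, then the graph is complete with equal weights and $K=-B^TP_0/\lambda_2$.
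\end{enumerate}
\end{thm}

\begin{proof}
(a) If $\lambda_2=\lambda_N$, then $L_w=\lambda_2\Pi$ by \eqref{eq:spectral}, and the off-diagonal entries give $w_{ij}=\lambda_2/N$. Conversely, equal weights $w>0$ give $L_w=Nw\Pi$.

(b) For the inequality, sum \eqref{eq:lower} over the modes $i\ge2$ and use \eqref{eq:modes}. On the graph in (a) every $\sigma_i$ equals $1$, so for $Q=0$ Theorem~\ref{thm:interval} gives $H_i=P_0$.

(c) The last integral in \eqref{eq:lower} must vanish for every mode $i\ge2$ and every initial value. Its integrand is continuous, and evaluating it at $t=0$ gives $\lambda_iK=-B^TP_0$. This matrix is nonzero, since $A-BB^TP_0$ is Hurwitz and $A$ is not. Hence $\lambda_2=\dots=\lambda_N$, and (a) applies.
\end{proof}

This completes the proof of the result of Zhang and Hu.

\begin{rem}
Their Theorem~6 is stated for $L_w\succeq0$. The gain \eqref{eq:family} is defined only if also $\lambda_2>0$, so admissibility is no further restriction. Their normalization of the weights plays no role, because scaling $L_w$ leaves the control \eqref{eq:control}--\eqref{eq:family} unchanged. Part (a) is the uniqueness that they assert. Part (c) adds uniqueness for the energy itself, and its hypothesis is necessary: if $A$ is Hurwitz, then $P_0=0$ and the choice $Q=0$ costs nothing on any admissible graph.
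\end{rem}

\subsection{Optimizing the Gain on a Fixed Graph}\label{sec:gain}

Proposition~\ref{prop:upper} holds for $\sigma>1/2$, whereas the family \eqref{eq:family} uses only $\sigma\ge1$. This leaves room to balance the two extreme eigenvalues against each other, a familiar device in consensus design \citep{xiao2004,jiao2020}. The resulting factor is the classical Kantorovich constant, and no constant gain improves on it.

\begin{thm}\label{thm:gain}
Suppose that $A$ is not Hurwitz, and fix an admissible graph. The smallest $\gamma$ for which some control \eqref{eq:control} reaches consensus with $J\le\gamma J_{\min}(X_0)$ from every $X_0$ is
\[
\gamma^*=\frac{(\lambda_2+\lambda_N)^2}{4\lambda_2\lambda_N}.
\]
It is attained by $K=-c^*B^TP_0$, where $c^*=\frac12(\lambda_2^{-1}+\lambda_N^{-1})$.
\end{thm}

\begin{proof}
Let $\theta=(\lambda_N-\lambda_2)/(\lambda_N+\lambda_2)$. For $c$ with $c\lambda_2>1/2$, put $d_i=1-1/(c\lambda_i)\in(-1,1)$, $i\ge2$. Since $\lambda_Nd_N-\lambda_2d_2=\lambda_N-\lambda_2$, we have $\max_i|d_i|\ge\theta$. Therefore
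\begin{equation}\label{eq:scalar}
\max_{i\ge2}\frac{(c\lambda_i)^2}{2c\lambda_i-1}=\max_{i\ge2}\frac1{1-d_i^2}\ge\frac1{1-\theta^2}=\gamma^* .
\end{equation}
For $c=c^*$ we have $c\lambda_2>1/2$ and $-\theta=d_2\le d_i\le d_N=\theta$, so equality holds. Proposition~\ref{prop:upper}, with $Q=0$ and $\sigma=c^*\lambda_i$, now shows that $\gamma^*$ is attained.

Conversely, let $K$ be any gain that achieves $\gamma$. For $i\ge2$ the matrix $F_i=A+\lambda_iBK$ is Hurwitz, and the energy matrix $G_i=\lambda_i^2\int_0^\infty e^{F_i^Tt}K^TKe^{F_it}dt$ of mode $i$ satisfies
\begin{equation}\label{eq:G}
F_i^TG_i+G_iF_i=-\lambda_i^2K^TK,\qquad P_0\preceq G_i\preceq\gamma P_0 .
\end{equation}
The first inequality follows from \eqref{eq:lower}, and the second from starting the network in mode $i$ alone. As $B^TP_0\ne0$, the number $b=\tr(B^TP_0B)$ is positive.

Choose orthonormal coordinates in which $P_0=\diag(P_1,0)$ with $P_1\succ0$. By \eqref{eq:G}, each $G_i$ has the same block form. Hence the leading blocks of $A,B,K,P_0,G_i$ again satisfy \eqref{eq:G} and the ARE with $Q=0$, and give the same $b$. Only these relations are used below, so we may assume that $P_0\succ0$, and hence $G_i\succ0$.

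Put $c=-\tr(KB)/b$. Multiply the ARE by $P_0^{-1}$ and the equation in \eqref{eq:G} by $G_i^{-1}$, and take traces:
\[
2\tr A=b,\qquad \lambda_i^2\tr(KG_i^{-1}K^T)=-2\tr F_i=(2c\lambda_i-1)\,b .
\]
In particular $c\lambda_i\ge1/2$. The Cauchy--Schwarz inequality for the trace of the product of $\lambda_iKG_i^{-1/2}$ and $G_i^{1/2}B$ gives
\[
(c\lambda_ib)^2\le(2c\lambda_i-1)\,b\,\tr(B^TG_iB)\le(2c\lambda_i-1)\,\gamma b^2 .
\]
Thus $c\lambda_i>1/2$ and $\gamma\ge(c\lambda_i)^2/(2c\lambda_i-1)$ for every $i\ge2$. By \eqref{eq:scalar}, $\gamma\ge\gamma^*$.
\end{proof}

The constant $\gamma^*$ increases with $\lambda_N/\lambda_2$. Zhang and Hu choose the edge weights to minimize this ratio because it governs their upper bound. For unstable agents, Theorem~\ref{thm:gain} shows that the same weights are exactly optimal for the worst-case energy ratio when $K$ ranges over all constant gains.

\begin{exmp}
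Take unstable agents on a ring of four nodes with unit weights, so that $\lambda_2=\lambda_3=2$ and $\lambda_4=4$. By Theorem~\ref{thm:interval}, the gain $-\frac12B^TP_0$ from \eqref{eq:family} has worst-case energy ratio $4/3$. The gain $-\frac38B^TP_0$ lowers this to the optimal value $9/8$.
\end{exmp}

\section{Conclusion and Future Work}\label{sec:conclusion}

For stabilizable agents without imaginary eigenvalues on an admissible graph, consensus, the energy interval and the optimality of the complete graph all follow from the identity \eqref{eq:square}. The key step is to bound the energy before proving stability. For unstable agents, an additional trace argument identifies a constant gain with the best worst-case energy ratio. We have not addressed the best gain for one prescribed initial state on a fixed graph, nor directed graphs, whose modes need not be orthogonal.

\end{document}
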